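# Matroid Intersection: Round Lower Bounds for Reducing Search to Decision on Direct Sums of Minors

Claude

*Autonomous unpublished manuscript*

## Abstract

A common base of two matroids on $m$ elements can be found in polylogarithmically many rounds of calls to a *weighted* decision oracle. Ghosh and Gurjar, who made this reduction pseudo-deterministic, asked whether randomization allows one to do without the weights. We study this question for oracle calls that intersect a direct sum of $k$ minors of the input matroids and their duals with an arbitrary matroid of the algorithm's choice. Such calls include rank queries and all the calls made by self-reduction.

We prove that a randomized algorithm making polynomially many such calls per round needs $\tilde\Omega((m/k^2)^{1/3})$ rounds to find a common base. For constant $k$ the bound is $\Omega((m/\log m)^{1/3})$. Chakrabarty, Chen and Khanna proved this bound for rank queries alone, and we show that it survives when the decision problem is solved for free. If $k$ is unrestricted but each call has at most $s\ge m$ elements, we obtain $\tilde\Omega((m^3/s^2)^{1/5})$ rounds. In the other direction, $O(\sqrt{m/k}+\log m)$ expected rounds suffice for every $k\ge4$. Thus, in this model, a reduction with polylogarithmically many rounds exists, but it must query instances of size $m^{3/2-o(1)}$.

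**2012 ACM Subject Classification** Mathematics of computing → Matroids and greedoids; Theory of computation → Parallel algorithms

**Keywords and phrases** Matroid Intersection, Search versus Decision, Parallel Complexity, Oracle Lower Bounds

## 1 Introduction

An oracle that detects common bases of two matroids can also be used to construct one. We go through the elements and delete each one that is not needed. Every deletion depends on the earlier ones, so this takes as many rounds as there are elements. Karp, Upfal and Wigderson [10] began the study of when such a process can be made parallel. For matroids $M_1,M_2$ on a ground set $E$ of size $m$, three problems are involved.

- **Search:** output a common base of $M_1$ and $M_2$.
- **Decision:** report whether a common base exists.
- **Weighted-decision:** given polynomially bounded weights and a target, report whether the weight of some common base reaches the target.

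### Reductions that use weights

The Isolation Lemma [12] gives a randomized parallel reduction from search to weighted-decision [13]. Ghosh and Gurjar [6] gave a pseudo-deterministic one, which calls the oracle only on $\langle M_1,M_2\rangle$, $\langle M_1,M_1\rangle$ and $\langle M_2,M_2\rangle$. Ghosh, Gurjar and Raj [7] then removed the randomness. The Discussion in [6] asks about the other possible improvement: is there a parallel reduction, even a randomized one, to the unweighted problem?

### Decision queries

Without weights, the algorithm must be allowed to modify the matroids before calling the oracle. We give it considerable freedom to do so. Write $\nu(P,P')$ for the largest size of a common independent set of two matroids $P,P'$.

A *block* is a minor of one of $M_1,M_2,M_1^*,M_2^*$ with nonempty ground set. The algorithm specifies it by naming the contracted and deleted sets. A *decision query* consists of blocks $Q_1,\dots,Q_k$ and a matroid $N$ on the disjoint union of their ground sets. The algorithm must specify $N$ completely, but $N$ is otherwise arbitrary and may have a description of exponential length. The answer is
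$$\nu(N,\ Q_1\oplus\dots\oplus Q_k).$$
The *size* of the query is the number of elements of $N$. The queries of one round may depend on all answers from earlier rounds. The algorithm has no other access to the input, and its computation is free.

The following questions can all be asked in this way.

- **Ranks.** Take $N$ to be the free matroid.
- **Intersections.** Let $P,P'$ be direct sums of blocks whose ground sets are identified by any bijection. Let $N$ be the partition matroid that allows one element from each identified pair. Maximizing $|B\cup\overline{B'}|$ over bases $B$ of $P$ and $B'$ of $P'$ gives
$$\nu(N,P\oplus P'^*)=\nu(P,P')+\operatorname{rank}(P'^*).\tag{1}$$
In particular, two blocks suffice to solve the decision problem for any pair of minors.
- **Unions.** To intersect a union of $k$ blocks with a known matroid, replace each element of the latter by parallel copies, one for each block that contains it.

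### Our contributions

Our main technical result limits what one query can reveal.

▶ **Theorem 1** (Informal version of Theorem 12). *For every $k$ there is a distribution on pairs of nested matroids, determined by a hidden partition of the ground set into large levels, with the following property. If a query with $k$ blocks is chosen knowing only the first $d$ levels, then with high probability its answer is determined by the first $d+O(k\log 2k)$ levels, provided these are at most half of all levels.*

In these instances, finding a common base requires information about a constant fraction of the levels. This gives the lower bound. Below, $c_0>0$ is an absolute constant and $m\ge2$.

▶ **Theorem 2.** *Suppose a randomized algorithm makes at most $q$ decision queries per round, each with at most $k$ blocks. Suppose that, for every pair of nested matroids on $m$ elements that has a common base, it outputs one with probability at least $1/m$. Then its worst-case number of rounds is at least*
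$$\left\lfloor\frac{c_0}{\log 2k}\left(\frac{m}{k^2\log (qm)}\right)^{1/3}\right\rfloor .$$

So the weights in [6, 7, 13] cannot be replaced by self-reduction, rank queries and randomness together. They cannot be replaced even by queries assembled from $m^{1/2-\epsilon}$ copies of the input. One might hope to use many small minors instead, and the next theorem covers this.

▶ **Theorem 3.** *In Theorem 2, allow any number of blocks but require every query to have size at most $s$, where $s\ge m$. Then the number of rounds is at least*
$$\left\lfloor\frac{c_0}{\log m}\left(\frac{m^3}{s^2\log (qm)}\right)^{1/5}\right\rfloor .$$

Some dependence on $k$ and $s$ is unavoidable. We show this by combining the sampling method of [9, 10] with the unfolding construction of Dudeja and Grilnberger [4].

▶ **Theorem 4.** *For every $k\ge4$, a randomized algorithm finds a common base of any two matroids that have one in $O(\sqrt{m/k}+\log m)$ expected rounds. Each round has $O(m^2)$ decision queries, each with at most $k$ blocks and size at most $km$.*

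### Discussion

The bounds do not match. With polynomially many queries per round, the number of blocks needed for polylogarithmically many rounds lies between $m^{1/2-o(1)}$ and $O(m)$. The size needed lies between $m^{3/2-o(1)}$ and $O(m^2)$. For constant $k\ge4$, the number of rounds lies between $\tilde\Omega(m^{1/3})$ and $O(\sqrt m)$. We leave these gaps open.

Our lower bounds concern the queries defined above. They do not apply to explicitly represented matroids. Nor do they cover reductions that define new matroids by arbitrary programs calling the rank oracles of the input.

## 2 Previous works

### Lower bounds for weaker oracles

Karp, Upfal and Wigderson [10] proved that finding a base of one matroid takes $\tilde\Omega(m^{1/3})$ rounds of polynomially many independence queries. One round of rank queries solves that problem.

The closest result to ours is due to Chakrabarty, Chen and Khanna [3]. They proved that matroid intersection takes $\Omega((m/\log m)^{1/3})$ rounds of polynomially many rank queries. They hide a chain of sets, with one matroid constraining the odd members of the chain and the other constraining the even members. The capacities are affine along the chain, with a positive offset. Our instances are a variant of this construction.

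The argument of [3] shows that two instances with different optimum values are hard to tell apart. Our oracle returns the optimum value immediately. It also solves the intersection problem for every minor, so we need a different analysis.

### Simulating weights

Kao, Lam, Sung and Ting [8] reduced maximum weight bipartite matching to the unweighted problem by unfolding the graph. The following extension to matroids is used only for Theorem 4.

▶ **Lemma 5** (Dudeja and Grilnberger [4, Section 3.1]). *Let $w:E\to\{1,\dots,W\}$. For $i=1,2$, let $M_i'$ be the direct sum over $j\in[W]$ of the restrictions $M_i|\{e:w(e)\ge j\}$. Identify copy $j$ of $e$ in $M_1'$ with copy $w(e)+1-j$ of $e$ in $M_2'$. Then $\nu(M_1',M_2')$ is the maximum weight of a common independent set of $M_1$ and $M_2$.*

### Concentration

We use an inequality for self-bounding functions, of a type introduced by McDiarmid and Reed [11]. It follows from the case $(a,b)=(2,0)$ of the tail bounds of Boucheron, Lugosi and Massart.

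▶ **Lemma 6** ([1]). *Let $Z\ge0$ be a function of finitely many independent random variables with finite ranges. For each $e$, let $Z_e$ be a function of all the variables except the $e$th. Suppose that always $0\le Z-Z_e\le1$ and $\sum_e(Z-Z_e)\le2Z$. Then for $x>0$,*
$$\Pr[|Z-\mathbb EZ|\ge x]\le2\exp\big(-x^2/(4\,\mathbb EZ+2x)\big).$$

Vondrák [14] showed that nonnegative Lipschitz submodular functions of independent bits satisfy these hypotheses. Lemma 8 adapts his argument. Lemma 14 is related to the concavity of the multilinear extension in nonnegative directions [2].

## 3 Proof techniques

Every element gets a random level in $[R]$. The matroids constrain the sets $A_t$ of elements with level above $t$. By Edmonds' theorem, a negative answer to a query has a certificate, which selects one *threshold* $t$ for each block. We show that a best certificate uses no constraint far beyond the known levels.

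**Moving a certificate.** Suppose that it does use one. There are only $k$ thresholds, so any window of $4k$ levels has many gaps. We compare two moves. The first closes some gaps and pulls the later thresholds back. The second sends some of the later thresholds to $R$, which drops their constraints.

We mix the moves so that each threshold stays fixed in expectation. The part of the certificate's cost that comes from $N$, averaged over the unknown levels, does not increase under this mixture. The remaining part decreases, because dropping a constraint saves the offset in its capacity. So one of the moves improves the certificate.

**Controlling the noise.** The best certificate depends on the hidden levels, so we must control exponentially many certificates at once. Bounded differences and a union bound give an error of order $k^{3/2}\sqrt m$, which is too large for Theorem 2.

To reduce it, we fix a base $X$ of $N$ that satisfies the constraints known so far, and write
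$$r_N(T)=|X\cap T|+\big(r_N(T)-|X\cap T|\big).$$
The first term splits over the blocks and needs only a polynomial union bound. The second is nonnegative and submodular, so its fluctuations are small when its value is small. Its value is indeed small at any certificate of infeasibility.

## 4 Preliminaries

We write $r_P$ for the rank function of a matroid $P$. Edmonds' theorem [5] states that $\nu(P,P')=\min_S\big(r_P(S)+r_{P'}(\overline S)\big)$.

A *nested matroid* is given by a chain of sets $F_j$ with nonnegative integer capacities $\gamma_j$. A set $I$ is independent if $|I\cap F_j|\le\gamma_j$ for all $j$. If we include $\emptyset$ in the chain with capacity $0$, the rank function is
$$r(S)=\min_j\big(\gamma_j+|S\setminus F_j|\big).\tag{2}$$
Nested matroids are closed under duality and under adding loops.

### 4.1 A normal form for queries

Suppose that $M_1$ and $M_2$ have rank $m/2$. For $X\subseteq E\times[k]$, put $X_c=\{e:(e,c)\in X\}$.

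A *test* of *width* $k$ consists of a matroid $N$ of rank $km/2$ on $E\times[k]$ and a choice of $Q_c\in\{M_1,M_2,M_1^*,M_2^*\}$ for each *copy* $c\in[k]$. It asks whether $N$ has a base $X$ such that every $X_c$ is a base of $Q_c$. Let $s_c$ be the number of elements of $E\times\{c\}$ that are neither loops nor coloops of $N$. The *size* of the test is $\sum_cs_c$.

▶ **Lemma 7.** *A round of $q$ decision queries, each with at most $k$ blocks and size at most $s$, can be simulated by two rounds of at most $qkm^2$ tests each. The tests in the first round have width 1. Those in the second have width at most $k$ and size at most $s$.*

**Proof.** Consider a block $P/C\setminus D$ with ground set $V$. Order $E$ with $C$ first, then $V$, then $D$. For a prefix $S$ and $1\le j\le\min(|S|,m/2)$, we have $r_P(S)\ge j$ exactly when a base of $P$ has at least $j$ elements in $S$. The $m/2$-sets with this property are the bases of a nested matroid, so this is a test of width 1.

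The first round thus finds the ranks of all prefixes, and hence the greedy base $B_0$ of $P$. The bases of the block are the sets $I\subseteq V$ for which $I\cup(B_0\setminus V)$ is a base of $P$.

We now know the rank $\rho$ of the direct sum $Q$ in each query. For $1\le j\le\min(\rho,\operatorname{rank}N)$, the $\rho$-sets of $N$-rank at least $j$ are the bases of a matroid $N_j$, an elongation of a truncation of $N$. We have $\nu(N,Q)\ge j$ exactly when $N_j$ and $Q$ have a common base. To turn this into a test, extend $N_j$ in each block by making $B_0\setminus V$ coloops and the rest of $E\setminus V$ loops. ◀

### 4.2 Submodular functions of independent rows

Let $\mathcal C$ be a set of size $\kappa\ge1$. For $T\subseteq E\times\mathcal C$, put $\mathrm{row}_e(T)=\{c:(e,c)\in T\}$. Let $T[e\leftarrow C]$ be the result of replacing this row by $C$.

▶ **Lemma 8.** *Let $h$ be a submodular function on the subsets of $E\times\mathcal C$.*

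1. *If $T'\supseteq T$ or $T'\subseteq T$, then*
$$h(T')-h(T)\le\sum_e\big(h(T[e\leftarrow\mathrm{row}_e(T')])-h(T)\big).$$
2. *Suppose $h\ge0$ and adding one element changes $h$ by at most 1. Let $T$ be random with independent rows, and put $Z=h(T)$. For $0<\varepsilon\le1/2$ and $y>0$,*
$$\Pr[|Z-\mathbb EZ|>\varepsilon\,\mathbb EZ+y]\le2\exp(-\varepsilon y/(5\kappa)).$$

**Proof.** For part 1, change the rows one at a time. By submodularity, adding a set increases $h$ by no more after other additions than before them. The same holds for removing a set after other removals.

For part 2, let $Z_e=\min_Ch(T[e\leftarrow C])$, so that $0\le Z-Z_e\le\kappa$. Let $T'$ have a minimizing $C$ as its $e$th row, for every $e$. Submodularity gives
$$Z-Z_e\le\big(Z-h(T[e\leftarrow\mathrm{row}_e(T\cup T')])\big)+\big(Z-h(T[e\leftarrow\mathrm{row}_e(T\cap T')])\big).$$
Summing and using part 1,
$$\sum_e(Z-Z_e)\le2Z-h(T\cup T')-h(T\cap T')\le2Z.$$
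Put $x=\varepsilon\,\mathbb EZ+y$. Lemma 6, applied to $Z/\kappa$, bounds the probability by $2\exp\big(-x^2/(\kappa(4\,\mathbb EZ+2x))\big)$. Finally, $4\,\mathbb EZ+2x\le5x/\varepsilon$ and $x\ge y$. ◀

## 5 The hard instances

### 5.1 Construction

Let $K$, $\Lambda$ and $\omega$ be positive integers, with $\omega$ even. Put $\beta=512$ and
$$\Delta=4K,\quad R=\omega\Delta,\quad L=R/2,\quad H=R/4,$$
$$g=8\beta^2\omega\Lambda,\quad G=gL,\quad n=16G,\quad m=nR=1024\beta^2\Lambda\omega^3K^2.$$
There will be $R$ levels of expected size $n$. Our unit of noise is $\eta=\sqrt{n\Delta\Lambda}$. Direct substitution gives
$$g\Delta=\beta\eta,\qquad G=\beta\omega\eta/2,\qquad n=8\beta\omega\eta,\qquad\sqrt{m\Lambda}=\sqrt\omega\,\eta.\tag{3}$$
Throughout, $p$ is a number with $p\ge m$ and $\Lambda\ge10\ln p$. It will also bound the width of a test and the number of tests in a round.

Give each $e\in E$ an independent uniform level $\theta_e\in[R]$. For $0\le t\le R$, put
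$$E_t=\{e:\theta_e=t\},\qquad A_t=\{e:\theta_e>t\},\qquad a_t=\frac{n(R-t)}2-g(L-t).$$
The $a_t$ are positive integers and are affine in $t$. Note the offset: $A_R$ is empty, but $a_R=G$.

For $i=1,2$, let $P_i$ be the nested matroid defined by
$$|I|\le m/2,\qquad|I\cap A_t|\le a_t\quad\text{for all }t\in[L]\text{ with }t\equiv i\pmod2.$$
The input is $M_1=P_1$ and $M_2=P_2^*$.

Call $\theta$ *regular* if $\big||A_t|-n(R-t)\big|\le G/2$ for all $t$. Since $G/2\ge\sqrt{m\Lambda}$, Hoeffding's inequality shows that $\theta$ is regular with probability at least $1-2Re^{-2\Lambda}\ge1/2$.

▶ **Lemma 9.** *If $\theta$ is regular, then $M_1$ and $M_2$ have rank $m/2$ and have a common base. Every common base $B$ satisfies $|B\cap E_{H+1}|-|B\cap E_H|\ge G$.*

**Proof.** Put $x_t=a_t$ for odd $t\in[L]$ and $x_t=|A_t|-a_t$ for even $t\in[L]$. For $t=0$ and $t>L$, put $x_t=n(R-t)/2$. Every $x_t$ is within $3G/2$ of $n(R-t)/2$. Hence $5G\le x_{t-1}-x_t\le11G$, while $|E_t|\ge15G$.

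Choose $x_{t-1}-x_t$ elements from each $E_t$. The resulting set $B$ has $|B\cap A_t|=x_t$ for all $t$. So $B$ is a base of $P_1$ and $E\setminus B$ is a base of $P_2$, both of size $m/2$.

Now let $B$ be any common base, and redefine $x_t=|B\cap A_t|$. As $H=\omega K$ is even, we have $x_{H\pm1}\le a_{H\pm1}$ and $x_H\ge|A_H|-a_H$. The difference in the statement is therefore
$$2x_H-x_{H-1}-x_{H+1}\ge2|A_H|-4a_H\ge-G+4g(L-H)=G.\qquad◀$$

### 5.2 Balanced sets

Let $\mathcal F_b$ denote the information $(E_1,\dots,E_b)$. Given $\mathcal F_b$, the levels of the elements of $A_b$ are independent and uniform in $\{b+1,\dots,R\}$.

For $0\le b\le L$ and $Y\subseteq E$, put $\mu=|Y\cap A_b|/(R-b)$. We say that $Y$ is *balanced beyond $b$* if
$$\big||Y\cap(A_u\setminus A_t)|-(t-u)\mu\big|\le3\eta\sqrt{(t-u)/\Delta}\qquad\text{whenever }b\le u<t\le R.$$

▶ **Lemma 10.** *Given $\mathcal F_b$, a set determined by $\mathcal F_b$ is balanced beyond $b$ except with probability at most $2p^{-8}$.*

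**Proof.** We have $\mu\le m/L=2n$, so each count is binomial with mean at most $2n(t-u)$. The allowed deviation is $x=3\sqrt{n(t-u)\Lambda}$, which is at most $3n(t-u)$. Bernstein's inequality bounds the failure probability by $2\exp(-x^2/(6n(t-u)))\le2p^{-10}$. There are at most $R^2\le p^2$ pairs $(u,t)$. ◀

Define the *slack* of $Y$ at $t$ by $\sigma_Y(t)=a_t-|Y\cap A_t|$. In particular, $\sigma_Y(R)=G$.

▶ **Lemma 11.** *Let $Y$ be balanced beyond $b$, let $b\le u\le t\le L$, and put $\alpha=(t-u)/(R-t)$. Then*
$$\sigma_Y(t)-\sigma_Y(u)\ge\alpha\big(G-\sigma_Y(t)\big)-6\eta\sqrt{(t-u)/\Delta}.$$

**Proof.** Put $\lambda=\mu-n/2+g$. Balance gives
$$\sigma_Y(t)-\sigma_Y(u)\ge\lambda(t-u)-3\eta\sqrt{(t-u)/\Delta},$$
$$G-\sigma_Y(t)\le\lambda(R-t)+3\eta\sqrt{(R-t)/\Delta}.$$
Subtract $\alpha$ times the second inequality from the first. Since $\alpha\le1$, we have $\alpha\sqrt{R-t}\le\sqrt{t-u}$. ◀

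## 6 A test reveals few new levels

Fix a bound $k_0\le p$ on the width, and put $J=\lceil\log_2(2k_0)\rceil$. A test of width $k\le k_0$ is *small* if $k\le K$ or its size is at most
$$KR\eta=\frac{Km}{8\beta\omega}.$$

Each $Q_c$ equals $P_{i_c}$ or $P_{i_c}^*$ for some $i_c\in\{1,2\}$. We call the copy $c$ *primal* in the first case and *dual* in the second. Given a base $X$ of $N$, put $Y_c=X_c$ for primal $c$ and $Y_c=E\setminus X_c$ for dual $c$. Write $\sigma_c$ for $\sigma_{Y_c}$.

The base $X$ is *$b$-feasible* if, for every $c$, we have $|Y_c|=m/2$ and $\sigma_c(t)\ge0$ for all $t\in[b]$ with $t\equiv i_c\pmod2$. The test is $b$-feasible if such a base exists. This depends only on $\mathcal F_b$. For regular $\theta$, the answer to the test is yes exactly when the test is $L$-feasible.

▶ **Theorem 12.** *Let $d\ge0$ and suppose $D=d+(J+1)\Delta\le L$. Consider a small test determined by $\mathcal F_d$. The probability that $\theta$ is regular, the test is $D$-feasible, and its answer is no, is at most $p^{-4}$.*

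For the rest of this section we condition on $\mathcal F_d$, so the test is fixed.

### 6.1 Certificates

The *allowed thresholds* for copy $c$ are $0$, $R$, and the $t\in[L]$ with $t\equiv i_c\pmod2$. Put $\hat a_0=m/2$, $\hat a_R=0$, and $\hat a_t=a_t$ for $0<t<R$. For $0\le t\le R$, define
$$\begin{array}{lll}
T_c(t)=(E\setminus A_t)\times\{c\},&\gamma_c(t)=\hat a_t&\text{for primal }c,\\[2pt]
T_c(t)=A_t\times\{c\},&\gamma_c(t)=\hat a_t+m/2-|A_t|&\text{for dual }c.
\end{array}$$
For a vector $\mathbf t$ of allowed thresholds, put $T(\mathbf t)=\bigcup_cT_c(t_c)$ and
$$\Phi(\mathbf t)=r_N(T(\mathbf t))+\sum_c\gamma_c(t_c)-km/2.$$

Suppose $\theta$ is regular. By (2) and the formula for the rank function of a dual, the matroid $Q=\bigoplus_cQ_c$ has
$$r_Q(S)=\min_{\mathbf t}\Big(\sum_c\gamma_c(t_c)+|S\cap T(\mathbf t)|\Big).$$
If the answer is no, Edmonds' theorem gives a set $S$ with $r_Q(S)+r_N(\overline S)<km/2$. Since $r_N(T)\le r_N(\overline S)+|S\cap T|$, **some allowed $\mathbf t$ has $\Phi(\mathbf t)<0$.**

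Let $X$ be any base of $N$ with all $|X_c|=m/2$. Put $\hat\sigma_c(t)=\hat a_t-|Y_c\cap A_t|$. This equals $\sigma_c(t)$ for $t\in[L]$ and equals $0$ for $t\in\{0,R\}$. For both kinds of copies,
$$\gamma_c(t)-m/2=\hat\sigma_c(t)-|X\cap T_c(t)|.$$
Hence
$$\Phi(\mathbf t)=z(T(\mathbf t))+\sum_c\hat\sigma_c(t_c),\qquad\text{where }z(T)=r_N(T)-|X\cap T|\ge0.\tag{4}$$

### 6.2 Conditioning on the first $b$ levels

Fix $b$ with $d+\Delta\le b\le L$. Suppose the test is $b$-feasible, and let $X$ be its lexicographically first $b$-feasible base. This base is determined by $\mathcal F_b$. In Sections 6.2 and 6.3, the symbols $Y_c,\sigma_c,\hat\sigma_c,z$ refer to $X$.

We minimize over the copies that use only known constraints. For nonempty $\mathcal C\subseteq[k]$ and $T\subseteq E\times\mathcal C$, let
$$h_{\mathcal C}(T)=\min\Big(z\Big(T\cup\bigcup_{c\notin\mathcal C}T_c(t_c)\Big)+\sum_{c\notin\mathcal C}\hat\sigma_c(t_c)\Big).$$
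The minimum is over allowed thresholds $t_c\in\{0,\dots,b\}\cup\{R\}$ for $c\notin\mathcal C$.

The function $h_{\mathcal C}$ is determined by $\mathcal F_b$. It is nonnegative because $X$ is $b$-feasible, and adding an element changes it by at most 1.

It is also submodular. Take minimizing choices for $T$ and $T'$, and apply the submodularity of $z$. For each $c\notin\mathcal C$ the two chosen sets $T_c(\cdot)$ are comparable, so their union and intersection are the same two sets. We obtain choices for $T\cup T'$ and $T\cap T'$ with the same total of the $\hat\sigma_c$ terms.

For $\mathbf u\in\{b,\dots,R\}^{\mathcal C}$, put
$$Z_{\mathcal C}(\mathbf u)=h_{\mathcal C}\Big(\bigcup_{c\in\mathcal C}T_c(u_c)\Big),\qquad\bar Z_{\mathcal C}(\mathbf u)=\mathbb E[Z_{\mathcal C}(\mathbf u)\mid\mathcal F_b].$$
The $e$th row of the argument of $h_{\mathcal C}$ is $C_{\mathbf u}(\theta_e)$, where
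$$C_{\mathbf u}(\ell)=\{c\in\mathcal C\text{ primal}:\ell\le u_c\}\cup\{c\in\mathcal C\text{ dual}:\ell>u_c\}.$$
These rows are independent given $\mathcal F_b$. For $e\notin A_b$, the row does not depend on $\mathbf u$.

For primal $c$, let $Y_c^0$ be the set of $e$ such that $(e,c)$ is a coloop of $N$. For dual $c$, use loops instead. Then $Y_c^0$ is determined by $\mathcal F_d$, and
$$Y_c^0\subseteq Y_c,\qquad|Y_c\setminus Y_c^0|\le s_c.$$

Put $\varepsilon=\eta/n\le1/2$. We call $b$ *good* if the test is not $b$-feasible, or if both of the following hold.

- **(G1)** For every $c$, the set $Y_c$ is balanced beyond $b$, and $Y_c^0$ is balanced beyond $b-1$.
- **(G2)** For every $\mathcal C$ with $1\le|\mathcal C|\le K$ and every $\mathbf u\in\{b,\dots,R\}^{\mathcal C}$,
$$|Z_{\mathcal C}(\mathbf u)-\bar Z_{\mathcal C}(\mathbf u)|\le\varepsilon\bar Z_{\mathcal C}(\mathbf u)+2|\mathcal C|\eta.$$

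By Lemma 10, (G1) fails with probability at most $4kp^{-8}\le4p^{-7}$.

For $|\mathcal C|=\kappa\le K$, Lemma 8 shows that one inequality in (G2) fails with probability at most
$$2\exp(-2\eta^2/(5n))=2\exp(-8K\Lambda/5)\le2p^{-10\kappa}.$$
There are at most $(kR)^\kappa\le p^{2\kappa}$ such inequalities. Summing over $\kappa$, we conclude that
$$\Pr[b\text{ is not good}]\le8p^{-7}.\tag{5}$$

The base $X$ may violate constraints beyond level $b$. The next lemma bounds these violations.

▶ **Lemma 13.** *If (G1) holds, then for every $c$ and $b\le t\le L$,*
$$\sigma_c(t)\ge-\frac{2s_c}R-4\eta+\frac{\beta\eta}4\cdot\frac{t-b}\Delta.$$

**Proof.** We first show that $\sigma_c(b)\ge-2s_c/R-3\eta$. If $b\equiv i_c\pmod2$, then $\sigma_c(b)\ge0$.

Otherwise $\sigma_c(b-1)\ge0$. Write $\sigma^0$ for the slack of $Y_c^0$. Using $Y_c^0\subseteq Y_c$, and then Lemma 11 with $\Delta\ge4$, we get
$$\sigma_c(b)\ge\sigma_c(b)-\sigma_c(b-1)\ge\sigma^0(b)-\sigma^0(b-1)\ge\frac{G-\sigma^0(b)}{R-b}-3\eta.$$
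If $\sigma_c(b)<0$, then $\sigma^0(b)\le\sigma_c(b)+s_c\le s_c$. The claimed bound follows since $R-b\ge R/2$.

Now put $x=(t-b)/\Delta$. Apply Lemma 11 to $Y_c$ with $u=b$, and solve for $\sigma_c(t)$. As $\alpha/(1+\alpha)=(t-b)/(R-b)$, this gives
$$\sigma_c(t)\ge\min(\sigma_c(b),0)+\frac{t-b}{R-b}\,G-6\eta\sqrt x.$$
By (3), the middle term is at least $\beta\eta x/2$. To finish, use $6\sqrt x\le1+9x$ and $\beta/2-9\ge\beta/4$. ◀

### 6.3 Moving the thresholds

Fix $\mathcal C$ and $\mathbf t\in\{b,\dots,R\}^{\mathcal C}$. Let $\mathcal D$ be either the set of all primal copies in $\mathcal C$ or the set of all dual copies in $\mathcal C$. A vector $\mathbf u\in\{b,\dots,R\}^{\mathcal C}$ is a *move* if:

- it agrees with $\mathbf t$ outside $\mathcal D$;
- $\mathbf u\le\mathbf t$ or $\mathbf u\ge\mathbf t$ coordinatewise;
- for $c,c'\in\mathcal D$, the inequality $t_c\le t_{c'}$ implies $u_c\le u_{c'}$.

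With $\mathcal F_b$ fixed, $\bar Z_{\mathcal C}$ is a deterministic function. The following property holds for every $\mathbf t$, so we may later apply it to a vector that depends on $\theta$.

▶ **Lemma 14.** *For any distribution on moves $\mathbf u$ with mean $\mathbf t$, we have $\mathbb E_{\mathbf u}\bar Z_{\mathcal C}(\mathbf u)\le\bar Z_{\mathcal C}(\mathbf t)$.*

**Proof.** Let $T=\bigcup_{c\in\mathcal C}T_c(t_c)$. For $C\subseteq\mathcal C$, define
$$\psi(C)=\frac1{R-b}\sum_{e\in A_b}\mathbb E\big[h_{\mathcal C}(T[e\leftarrow C])\mid\mathcal F_b\big].$$
This is a submodular function of $C$.

For a move $\mathbf u$, the set $\bigcup_cT_c(u_c)$ is comparable with $T$. Apply Lemma 8(1) and take expectations over the unknown levels. Since $\theta_e$ is independent of the other rows,
$$\bar Z_{\mathcal C}(\mathbf u)-\bar Z_{\mathcal C}(\mathbf t)\le\sum_{\ell=b+1}^R\big(\psi(C_{\mathbf u}(\ell))-\psi(C_{\mathbf t}(\ell))\big).\tag{6}$$

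List $\mathcal D$ as $c_1,c_2,\dots$, by nonincreasing $t_c$ in the primal case and by nondecreasing $t_c$ in the dual case. For every move and every $\ell$, the set $C_{\mathbf u}(\ell)\cap\mathcal D$ is a prefix of this list. The set $O(\ell)=C_{\mathbf u}(\ell)\setminus\mathcal D$ does not depend on the move. Put
$$\delta_i(\ell)=\psi(O(\ell)\cup\{c_1,\dots,c_i\})-\psi(O(\ell)\cup\{c_1,\dots,c_{i-1}\}).$$
By telescoping, the right side of (6) equals $\sum_i\big(f_i(u_{c_i})-f_i(t_{c_i})\big)$, where
$$f_i(x)=\sum_{\ell=b+1}^x\delta_i(\ell)\ \text{ (primal case)},\qquad f_i(x)=\sum_{\ell=x+1}^R\delta_i(\ell)\ \text{ (dual case)}.$$

In the primal case $O(\ell)$ grows with $\ell$, so $\delta_i$ is nonincreasing. In the dual case $O(\ell)$ shrinks, so $\delta_i$ is nondecreasing. Either way $f_i$ is concave, and Jensen's inequality completes the proof. ◀

### 6.4 Proof of Theorem 12

Put $b_j=d+j\Delta$. By (5), the levels $b_1,\dots,b_J$ are all good except with probability at most $8Jp^{-7}\le p^{-4}$. Assume that they are good, that $\theta$ is regular, that the test is $D$-feasible, and that its answer is no. We derive a contradiction.

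**Choosing a window.** Let $\mathbf t$ minimize $\Phi$ over allowed vectors, so $\Phi(\mathbf t)<0$. Applying (4) to a $D$-feasible base shows that some $t_c$ lies in $(D,L]$.

Let $\kappa_j$ count the copies with $t_c\in(b_j,L]$. Then $\kappa_{J+1}\ge1$ and $\kappa_1\le k_0<2^J$. Hence $\kappa_{j+1}\ge\kappa_j/2$ for some $j\in[J]$. Fix this $j$ and put
$$b=b_j,\qquad\mathcal C=\{c:b<t_c\le L\},\qquad\kappa=|\mathcal C|\ge1.$$
Call $c\in\mathcal C$ *far* if $t_c>b+\Delta$. At least $\kappa/2$ copies are far.

The test is $b$-feasible, so the notation of Section 6.2 applies. We drop the subscript $\mathcal C$ and restrict $\mathbf t$ to $\mathcal C$. For allowed $\mathbf u\in\{b,\dots,R\}^{\mathcal C}$, let
$$\Psi(\mathbf u)=Z(\mathbf u)+\sum_{c\in\mathcal C}\hat\sigma_c(u_c).$$
By (4), every value of $\Psi$ is a value of $\Phi$. The original thresholds outside $\mathcal C$ are among the choices in the definition of $h_{\mathcal C}$. Therefore $\mathbf t$ minimizes $\Psi$, and $\Psi(\mathbf t)<0$.

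**Bounding $\kappa$ and $Z(\mathbf t)$.** Sum Lemma 13 over $\mathcal C$. The far copies contribute at least $\kappa\beta\eta/8$ through the last term, and $\beta/8-4\ge2$. So $\Psi(\mathbf t)<0$ implies
$$Z(\mathbf t)+2\kappa\eta<\frac2R\sum_{c\in\mathcal C}s_c\le2\kappa n.\tag{7}$$
If the test has size at most $KR\eta$, the first inequality gives $\kappa\le K$. Otherwise its width is at most $K$, and again $\kappa\le K$.

Thus (G2) applies to $\mathcal C$. With (7), it gives $(1-\varepsilon)\bar Z(\mathbf t)\le2\kappa n$. Consequently
$$\varepsilon\bar Z(\mathbf t)\le4\kappa\eta,\qquad\bar Z(\mathbf t)\le Z(\mathbf t)+6\kappa\eta.\tag{8}$$

**A random move.** Let $\mathcal D$ be the primal or the dual copies of $\mathcal C$, whichever includes more far copies. It includes at least $\kappa/4$ of them.

Among the $2K$ numbers $b+1,b+3,\dots,b+\Delta-1$, choose $K$ that differ from all $t_c$ with $c\in\mathcal C$. For the chosen numbers $x$, the intervals $[x-1,x+1]$ have disjoint interiors, and these interiors contain no such $t_c$. For $c\in\mathcal D$, let $v_c$ be the total length of the chosen intervals inside $[b,t_c]$. Put $v_c=0$ for $c\in\mathcal C\setminus\mathcal D$, and let
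$$\alpha_c=v_c/(R-t_c)\in[0,1].$$

Each $v_c$ is even and at most $\Delta/2$. It equals $\Delta/2$ for far $c\in\mathcal D$. On $\mathcal D$, the number $t_c-v_c-b$ is the length of the part of $[b,t_c]$ outside the chosen intervals. So $t_c-v_c\ge b$, and both $t_c-v_c$ and $\alpha_c$ are nondecreasing functions of $t_c$ on $\mathcal D$.

Define a random vector $\mathbf u$ as follows.

- With probability $1/2$, let $\mathbf u=\mathbf t-\mathbf v$.
- Otherwise draw $\xi$ uniformly from $[0,1]$. Let $u_c=R$ if $\alpha_c>\xi$, and $u_c=t_c$ if not.

Every outcome is a move and consists of allowed thresholds. The mean of $u_c$ is $t_c-v_c/2+\alpha_c(R-t_c)/2=t_c$.

**The move improves the certificate.** By (G2), Lemma 14 and (8),
$$\mathbb E_{\mathbf u}Z(\mathbf u)\le(1+\varepsilon)\bar Z(\mathbf t)+2\kappa\eta\le Z(\mathbf t)+12\kappa\eta.$$
Next, $\hat\sigma_c(R)=0$, so Lemma 11 gives
$$\mathbb E_{\mathbf u}\hat\sigma_c(u_c)-\sigma_c(t_c)=\tfrac12\big(\sigma_c(t_c-v_c)-\sigma_c(t_c)-\alpha_c\sigma_c(t_c)\big)\le-\tfrac12\alpha_cG+3\eta.$$
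For far $c\in\mathcal D$, we have $\alpha_cG\ge\Delta G/(2R)=\beta\eta/4$. Adding these estimates,
$$\mathbb E_{\mathbf u}\Psi(\mathbf u)-\Psi(\mathbf t)\le\kappa\eta\,(12+3-\beta/32)=-\kappa\eta<0.$$
This contradicts the minimality of $\mathbf t$. ◀

## 7 Proofs of Theorems 2 and 3

▶ **Lemma 15.** *Suppose an algorithm makes $\tau<\omega/(4(J+1))$ rounds of at most $p$ small tests each. The probability that $\theta$ is regular and the output is a common base is at most $1/p$.*

**Proof.** By averaging, we may assume that the algorithm is deterministic. On a sequence of answers that arises from no input, let it stop and output $\emptyset$.

Put $d_i=i(J+1)\Delta$, so $d_\tau\le H-1$. In the *ideal run*, a test in round $i$ is answered yes exactly when it is $d_i$-feasible. By induction, the tests in round $i$ of this run are determined by $\mathcal F_{d_{i-1}}$. Its output $B$ is determined by $\mathcal F_{H-1}$.

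For regular $\theta$, a true answer of yes implies $d_i$-feasibility. Theorem 12 therefore bounds the probability that $\theta$ is regular and the ideal and true runs differ by $\tau p\cdot p^{-4}\le p^{-2}$.

By Lemma 10, $B$ is balanced beyond $H-1$ except with probability $2p^{-8}$. When it is balanced,
$$|B\cap E_{H+1}|-|B\cap E_H|\le6\eta/\sqrt\Delta<G.$$
For regular $\theta$, Lemma 9 then shows that $B$ is not a common base. Finally, $p^{-2}+2p^{-8}\le1/p$. ◀

We now choose the parameters. Write $m_0$ for the ground set size in Theorems 2 and 3, and keep $m=nR$ for the size of the construction.

An algorithm for $m_0$ elements also handles $m\le m_0$ elements, by padding both matroids with loops. In a query, the padding appears as a known set $U_0$ of loops and a known set $U_1$ of coloops of the direct sum. If $Q$ is the rest of the direct sum, the answer is $r_N(U_1)+\nu(N/U_1\setminus U_0,\,Q)$. So the query can be answered by one on the unpadded input with no more blocks and no larger size.

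We may assume $k\le m_0$ in Theorem 2 and $s\le m_0^2$ in Theorem 3, since otherwise the bounds are $0$ for small $c_0$. In both cases a query has at most $m_0^2$ blocks. Put
$$p=qm_0^4,\qquad\Lambda=\lceil10\ln p\rceil=O(\log(qm_0)).$$

Lemma 7 turns the given algorithm into one with twice as many rounds and at most $p$ tests per round. The probability that $\theta$ is regular and this algorithm succeeds is at least $1/(2m_0)>1/p$. If its tests are small, Lemma 15 shows that the original number of rounds is at least
$$\frac{\omega}{8(J+1)}.\tag{9}$$

In each proof below, $\omega$ is the largest positive even integer for which $m\le m_0$. If there is none, the claimed bound is $0$ for small $c_0$.

**Proof of Theorem 2.** Take $K=k_0=k$, so that every test is small. From $m=1024\beta^2\Lambda\omega^3k^2$ we get $\omega=\Theta((m_0/(k^2\Lambda))^{1/3})$. Since $J+1=O(\log2k)$, the theorem follows from (9). ◀

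**Proof of Theorem 3.** Take $k_0=s$, $x=\lceil256\beta s/m_0\rceil$ and $K=\omega x$. Then $m=1024\beta^2\Lambda x^2\omega^5$. Since $\omega+2\le2\omega$, the maximality of $\omega$ gives $m\ge m_0/32$. Hence
$$\frac{Km}{8\beta\omega}=\frac{xm}{8\beta}\ge s.$$
Every test has width 1 or size at most $s$, and so is small. As $s\ge m_0$, we have $x=\Theta(s/m_0)$ and $\omega=\Theta((m_0^3/(s^2\Lambda))^{1/5})$. Since $J+1=O(\log m_0)$, the theorem follows from (9). ◀

## 8 Proof of Theorem 4

Let $M_1,M_2$ now be arbitrary matroids with a common base, and let $r$ be their rank. Put $\lambda=\lfloor k/2\rfloor-1\ge1$. Define the *defect* of $S\subseteq E$ as
$$\delta(S)=\min\{|S\setminus B|:B\text{ a common base}\}.$$
Adding an element to $S$ increases its defect by $0$ or $1$.

**Computing small defects.** Give weight $\lambda+1$ to the elements of $S$ and weight $\lambda$ to the others. The best common base has weight $\lambda r+|S|-\delta(S)$. A smaller common independent set has weight at most $\lambda r+|S|-\lambda$. So the maximum weight of a common independent set, together with $r$, determines $\min(\delta(S),\lambda)$.

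By Lemma 5 and (1), this takes $O(1)$ simultaneous queries with at most $2(\lambda+1)\le k$ blocks each.

**Fixing elements.** If $\delta(S)<\lambda$, put
$$C(S)=\{e\in S:\delta(S-e)=\delta(S)\},\qquad D(S)=\{e\notin S:\delta(S+e)>\delta(S)\}.$$
Otherwise let both sets be empty. These sets can be read off from the values of $\min(\delta,\lambda)$.

A common base attaining $\delta(S)$ contains $C(S)$ and avoids $D(S)$. So after contracting $C(S)$ and deleting $D(S)$, a common base still exists, and adding $C(S)$ to any such base gives a common base of the previous pair. This proves that Algorithm 1 is correct. Each iteration takes one round of $O(m^2)$ queries.

**Algorithm 1** Finding a common base with queries of at most $k$ blocks.

**Input:** Matroids $M_1,M_2$ that have a common base.
**Output:** A common base.

```
1: B ← ∅.
2: while the ground set is nonempty do
3:     Order the ground set uniformly at random.
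4:     for all prefixes S, including ∅, do in parallel
5:         Compute C(S) and D(S) for the current pair of matroids.
6:     Choose a prefix S maximizing |C(S)| + |D(S)|.
7:     Add C(S) to B. Contract C(S) and delete D(S) in both matroids.
8: return B.
```

**Number of rounds.** Consider an iteration with $j$ elements, and let $S_i$ be the prefix of length $i$. Call step $i$ *visible* if $\delta(S_{i-1})<\lambda$. Call it *flat* if $\delta(S_i)=\delta(S_{i-1})$, and *rising* otherwise.

Given $S_i$, the $i$th element is uniform in $S_i$. Given $S_{i-1}$, it is uniform outside $S_{i-1}$. Thus
$$\mathbb E|C(S_i)|=i\Pr[\text{step }i\text{ is visible and flat}],$$
$$\mathbb E|D(S_{i-1})|=(j-i+1)\Pr[\text{step }i\text{ is visible and rising}].$$
Accordingly, give a visible step $i$ the score $i$ if it is flat and $j-i+1$ if it is rising.

Put $\ell=\ell(j)=\min(\lceil\sqrt{j\lambda}\rceil,\lceil j/2\rceil)$ and $y=\min(\lambda,\ell/2)$. Consider the first $\ell$ steps.

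- If at least $y$ of them are rising, then at least $y$ are visible and rising. Their total score is at least $yj/2\ge\ell^2/8$.
- Otherwise all are visible and more than $\ell/2$ are flat. Their total score is again at least $\ell^2/8$.

Averaging over $S_0,\dots,S_\ell$, the iteration removes at least $\ell^2/(8(\ell+1))\ge\ell/16$ elements in expectation. Since $\ell(\cdot)$ is nondecreasing, the potential $\sum_{i=1}^j16/\ell(i)$ drops by at least 1 in expectation. The expected number of rounds is therefore at most
$$\sum_{i=1}^m\frac{16}{\ell(i)}=O\big(\sqrt{m/k}+\log m\big).\qquad◀$$
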